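\documentclass[a4paper]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{listings}
\renewcommand{\lstlistingname}{Algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\rs}{\rho^{\mathbb R}}
\newcommand{\Mn}{\operatorname M_n(\mathbb R)}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\artanh}{artanh}

\title{A scaling theorem for the sign-real spectral radius\\ and the complexity of absolute value equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\rho$ be the sign-real spectral radius of a real $n\times n$ matrix $A$. The \textit{absolute value equation} $z-A|z|=b$ has exactly one solution for every $b$ if and only if $\rho<1$. We prove that the infimum of $\det(I+A^\intercal A)$ under diagonal similarities is at most $(1+\rho)^{2n}$, which is sharp up to a factor $4$. From this we derive a signed Gaussian elimination that solves every uniquely solvable equation in $n^{O(1)}e^{5n\rho}$ arithmetic operations. We also obtain a test that certifies unique solvability whenever $\rho<k/n$, at a cost that is exponential only in $k\log^2k$. Under the exponential time hypothesis this exponent is optimal up to logarithmic factors.
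\end{abstract}

\section{Introduction}

Write $\Mn$ for the real $n\times n$ matrices. Given $A\in\Mn$ and $b\in\R^n$, the \textit{absolute value equation} (AVE) asks for a vector $z$ with
\begin{align}\label{AVE}
z-A|z|=b\,.
\end{align}
It originates in Rohn's work on interval systems \cite{Roh89} and is equivalent to the linear complementarity problem (LCP) \cite{MM06}. It is uniquely solvable for all $b$ exactly if the \textit{sign-real spectral radius} $\rs(A)$ is less than one. Whether all such equations can be solved in polynomial time is open \cite{HMHKP24}; this is the P-matrix LCP in another form. General-purpose methods need $O(1.61^n)$ steps deterministically \cite{SW01} and $O(1.4143^n)$ steps with randomization \cite{FGMS18}, and these bounds do not improve as $\rs(A)$ decreases.

The efficient solvers for \eqref{AVE} rest on stronger hypotheses. The signed Gaussian elimination \cite{Rad16} and the full step Newton method \cite{GBRS15} succeed if $\|A\|_\infty<1/2$. Radons and Rump \cite{RR20}, whose note is our starting point, examine both methods under further conditions that imply $\|A\|_\infty<1$. Chen and Xia \cite{CX26} prove a linear bound for a single-flip method when $\|A\|_\infty$ is bounded away from one. Polynomial time is also known if $\|A\|_2<1$, or if the Perron root of $|A|$ is less than one \cite{HMHKP24}.

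The link between such hypotheses and unique solvability is Rump's theorem that the Perron root of $|A|$ is at most $(3+2\sqrt2)\,n\,\rs(A)$ \cite{Rum97}. Zhang \cite{Zha26} recently removed the constant. So the AVE is easy if $n\rs(A)<1$. Norm conditions cannot reach much further, since a matrix with $n\rs(A)=2$ can have eigenvalues outside the unit disc.

Interior point methods depend on a different parameter, the \textit{handicap} of the associated LCP \cite{KMNY91}, or its optimum under diagonal rescaling \cite{ENV26}. Ma, V\'egh and Vladu \cite{MVV26} remark that the handicap should be connected to the sign-real spectral radius.

We show that the product $n\rs(A)$ controls the cost of the AVE over the whole range of unique solvability. Let $\rs(A)\le\rho<1$ and $q=(1+\rho)/(1-\rho)$.
\begin{enumerate}
\item A single diagonal scaling bounds $\|(I-AS)^{-1}A\|_2$ by $3q^n$ for all $2^n$ signatures $S$ at once (Theorem \ref{thm:cond}). The exponent cannot be lowered below $n/2$.
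\item The AVE can be solved deterministically in $n^{O(1)}q^{2n}$ operations, whatever the size of the data (Theorem \ref{thm:sge}). This is strongly polynomial for $\rho=O(\log n/n)$ and subexponential for $\rho=o(1)$.
\item Unique solvability can be certified whenever $\rs(A)<k/n$, by a randomized test with $2^{O(k\log^2k)}n^{O(1)}$ operations (Theorem \ref{thm:test}). Under the exponential time hypothesis, approximating $\rs(A)$ within a factor $n^{1-\alpha}$ therefore has complexity $\exp(n^{\alpha+o(1)})$, for each fixed $0<\alpha<1$ (Theorem \ref{thm:eth}).
\end{enumerate}
All three rest on one determinant inequality, Theorem \ref{thm:scaling}. It extends Rump's bound from the largest singular value to all of them. We prove it with the capacity method for stable polynomials of Gurvits \cite{Gur08}, in the form given by Anari and Oveis Gharan \cite{AOG17}.

We do not settle the polynomial solvability of all uniquely solvable AVEs. For constant $\rho$ our bound is still exponential, and our lower bound concerns the test, not the solver. We have made no attempt to optimize polynomial factors.

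\textit{Content and structure:} Section \ref{sec:prelim} collects notation and known facts. Section \ref{sec:scaling} contains the scaling theorem. The solver and the test are the subjects of Sections \ref{sec:sge} and \ref{sec:test}. Section \ref{sec:sharp} shows in what sense the results are sharp and compares the solver with Newton's method.

\section{Preliminaries}\label{sec:prelim}

Put $[n]=\{1,\dots,n\}$ and let $\one$ be the vector of ones. Absolute values and inequalities apply to each entry. For $J,L\subseteq[n]$, the submatrix with rows $J$ and columns $L$ is $A[J,L]$, and $A[J]=A[J,J]$. The empty determinant equals $1$. Singular values $\sigma_j$ are ordered decreasingly. An \textit{operation} is an arithmetic operation or a comparison.

Let $\mathcal D_n$ be the set of real diagonal matrices $D=\diag(d)$ with $|D|\le I$. Its vertices $S=\diag(s)$, $s\in\{\pm1\}^n$, are the \textit{signatures}; they form the set $\mathcal S_n$. Following \cite{Rum97},
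$$
\rs(A)\ \equiv\ \max\{|\lambda|:\ \lambda\text{ is a real eigenvalue of }SA,\ S\in\mathcal S_n\}\,,
$$
where the maximum of the empty set is $0$. A \textit{scaling} is a diagonal matrix $T$ with positive diagonal, and $A_T\equiv T^{-1}AT$. We have $\rs(A_T)=\rs(A)$. Moreover, $z$ solves \eqref{AVE} if and only if $T^{-1}z$, which has the same signs, solves the AVE with data $A_T$ and $T^{-1}b$.

\begin{theorem}[\cite{Roh89,Rum97,Rum99}]\label{thm:known}
Let $A\in\Mn$.
\begin{enumerate}
\item Equation \eqref{AVE} is uniquely solvable for all $b$ if and only if $\rs(A)<1$. This holds if and only if $\det(I-AS)>0$ for all $S\in\mathcal S_n$.
\item For distinct indices $i_1,\dots,i_\ell$, the \textit{cycle mean} $|a_{i_1i_2}a_{i_2i_3}\cdots a_{i_\ell i_1}|^{1/\ell}$ is at most $(3+2\sqrt2)\,\rs(A)\le6\,\rs(A)$.
\end{enumerate}
\end{theorem}

The first two parts of the next lemma are standard. We include a proof because it also gives the third.

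\begin{lemma}\label{lem:basic}
Let $\rho>0$ and $\rs(A)\le\rho$.
\begin{enumerate}
\item $\det(I-AD)>0$ for every real diagonal $D$ with $\|D\|_2<1/\rho$.
\item $|\det A[J]|\le\rho^{|J|}$ for all $J\subseteq[n]$.
\item If $\rho<1$, then $\det(I-AS)\det(I+AS)\ge(1-\rho^2)^n$ for all $S\in\mathcal S_n$.
\end{enumerate}
\end{lemma}
\begin{proof}
The polynomial $t\mapsto\det(I-tAS)$ has no zero in $[0,1/\rho)$. Hence the numbers $\pi(S)\equiv2^{-n}\det(I-AS/\rho)$ are nonnegative. Since $\det(I-AD)$ is affine in each $d_i$, interpolation gives
$$
\det(I-AD)\ =\ \sum_{S\in\mathcal S_n}\pi(S)\prod_{i=1}^n(1+\rho s_id_i)\,.
$$
Setting $D=0$ shows that the $\pi(S)$ sum to one, and (1) follows. Comparing the coefficients of $\prod_{i\in J}d_i$ yields (2). Part (3) is the Cauchy--Schwarz inequality applied to the sums for $D$ and $-D$, where $D$ is a signature.
\end{proof}

If $\lambda\neq0$ is a real eigenvalue of $SA$, then $I-AS/\lambda$ is singular. Together with part (1) this gives
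\begin{align}\label{eq:mu}
1/\rs(A)\ =\ \min\{\|D\|_2:\ D\text{ real diagonal},\ \det(I-AD)=0\}\,,
\end{align}
with $1/0=\min\emptyset=\infty$.

A real polynomial is \textit{stable} if it is identically zero or does not vanish when all variables lie in the open upper half-plane. We use the following closure properties; see \cite[Sec.~2.1]{AOG17} and \cite{Wag11}.

\begin{lemma}\label{lem:stable}
Stability is preserved when a variable is set to a real number, when a variable is multiplied by a positive number, and under the operator $1-\partial_u\partial_v$ for two variables $u,v$.
\end{lemma}

\section{The scaling theorem}\label{sec:scaling}

Define
$$
\Phi(A)\equiv\det(I+A^\intercal A)=\prod_{j=1}^n\bigl(1+\sigma_j(A)^2\bigr)\,,\qquad \Phi_*(A)\equiv\inf_T\Phi(A_T)\,.
$$
By the Cauchy--Binet formula, $\Phi(A)$ is the sum of the squares of \textit{all} minors of $A$. The theorem below says that, after scaling, this sum is controlled by the \textit{principal} minors alone.

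\begin{theorem}\label{thm:scaling}
For every $A\in\Mn$ and $w>0$,
\begin{align}\label{eq:scaling}
\Phi_*(A)\ \le\ (1+w)^n\sum_{J\subseteq[n]}w^{-|J|}\,(\det A[J])^2\,.
\end{align}
In particular, if $\rho>0$ and $\rs(A)\le\rho$, then
\begin{align}\label{eq:main}
\Phi_*(A)\ \le\ (1+\rho)^{2n}\,.
\end{align}
\end{theorem}

For comparison, the cycle bound in Theorem \ref{thm:known} gives only $\log\Phi_*(A)=O(n^2\rho^2)$. That would lead to no nontrivial algorithm once $\rho$ exceeds $n^{-1/2}$.

Call a polynomial $P(x,y)=\sum_{J,L\subseteq[n]}p_{JL}\,x^Jy^L$, where $x^J=\prod_{i\in J}x_i$, \textit{admissible} if its coefficients are nonnegative and $P(x,-y)$ is stable. The following lemma is a variant of the capacity inequality in \cite{AOG17}, where this stability property is called bistability. The elimination of one pair of variables at a time is taken from there.

\begin{lemma}\label{lem:cap}
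If $P$ is admissible and $w>0$, then
$$
\inf_{x>0}P(x_1,\dots,x_n,x_1^{-1},\dots,x_n^{-1})\ \le\ (1+w)^n\sum_Jw^{-|J|}p_{JJ}\,.
$$
\end{lemma}
\begin{proof}
We use induction on $n$; the case $n=0$ is trivial. Write
$$P=P_{00}+P_{10}\,x_n+P_{01}\,y_n+P_{11}\,x_ny_n\,,$$
and give positive values to the other variables. Then the four coefficients are nonnegative numbers, and we claim that $P_{10}P_{01}\le P_{00}P_{11}$. Otherwise the real M\"obius transformation
$$x_n\mapsto y_n=-\frac{P_{00}+P_{10}\,x_n}{P_{01}+P_{11}\,x_n}$$
has negative determinant and maps the upper half-plane to the lower one. The specialized polynomial is nonzero and vanishes on the graph of this map, which contradicts Lemma \ref{lem:stable}. Consequently
\begin{align*}
\inf_{x_n>0,\ y_n=1/x_n}P\ &=\ P_{00}+P_{11}+2\sqrt{P_{10}P_{01}}\\
&\le\ P_{00}+P_{11}+2\sqrt{P_{00}P_{11}}\ \le\ (1+w)\,(P_{00}+P_{11}/w)\,.
\end{align*}
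The polynomial $P_{00}+P_{11}/w$ is again admissible. Indeed, take $P(x,-y)$, replace $x_n$ by $x_n/w$, apply $1-\partial_{x_n}\partial_{y_n}$, and set $x_n=y_n=0$. The result is $(P_{00}+P_{11}/w)(x,-y)$, which is stable by Lemma \ref{lem:stable}. Applying the induction hypothesis to $P_{00}+P_{11}/w$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:scaling}]
With $X=\diag(x)$ and $Y=\diag(y)$ put
$$
P(x,y)\ \equiv\ \det(I+XAYA^\intercal)\ =\ \sum_{|J|=|L|}(\det A[J,L])^2\,x^Jy^L\,.
$$
Suppose that $\operatorname{Im}x_i>0>\operatorname{Im}y_i$ for all $i$. Then the complex symmetric matrix $X^{-1}+AYA^\intercal$ has a negative definite imaginary part, so it is nonsingular. Hence $P$ is admissible. For $X=T^{-2}$ and $Y=T^2$ we have $P(x,y)=\Phi(A_T)$, so Lemma \ref{lem:cap} gives \eqref{eq:scaling}.

For \eqref{eq:main} choose $w=\rho$. By Lemma \ref{lem:basic}(2), the sum in \eqref{eq:scaling} is then at most $\sum_J\rho^{|J|}=(1+\rho)^n$.
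\end{proof}

\begin{corollary}
Let $\rho>0$ and $\rs(A)\le\rho$. For each $j\in[n]$ there is a scaling with $\sigma_j(A_T)\le3\rho\,n/j$. Hence $A$ is diagonally similar to the sum of a matrix of spectral norm at most $1/2$ and a matrix of rank at most $6n\rho$.
\end{corollary}
\begin{proof}
Apply \eqref{eq:main} to $tA$ with $t=j/(n\rho)$. For a suitable $T$ we get $(1+t^2\sigma_j(A_T)^2)^j\le\Phi(tA_T)\le e^{2j}$, so $t\sigma_j(A_T)\le3$. For the second claim take $j=\lceil6n\rho\rceil$; there is nothing to prove if this exceeds $n$.
\end{proof}

If $\rs(A)<1$, the sensitivity of the AVE is described by the matrices
$$
B(D)\ \equiv\ (I-AD)^{-1}A\ =\ A(I-DA)^{-1}\,,\qquad D\in\mathcal D_n\,.
$$
Since $(I-AD)^{-1}=I+B(D)D$, they also bound condition numbers of the type studied in \cite{ZH23}. They can all be estimated through the single number $\Phi(A)$.

\begin{theorem}\label{thm:cond}
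Let $0<\rho<1$, $\rs(A)\le\rho$ and $q=(1+\rho)/(1-\rho)$. Then
$$
\|B(D)\|_2\ \le\ \frac{\sqrt2\;\Phi(A)}{(1-\rho^2)^n}\qquad\text{for all }D\in\mathcal D_n\,.
$$
In particular, if $A$ is scaled so that $\Phi(A)\le2\Phi_*(A)$, then $\|B(D)\|_2\le3q^n$ for all $D\in\mathcal D_n$.
\end{theorem}
\begin{proof}
Let $S\in\mathcal S_n$, $X=SA$ and $G=I+A^\intercal A=I+X^\intercal X$. The symmetric matrix $H=G^{-1/2}(X+X^\intercal)G^{-1/2}$ satisfies
$$
(I\pm X)^\intercal(I\pm X)\ =\ G^{1/2}(I\pm H)G^{1/2}\,.
$$
Thus its eigenvalues lie in $(-1,1)$, and by Lemma \ref{lem:basic}(3),
$$
\det(I-H^2)\ =\ \frac{\det(I-X)^2\det(I+X)^2}{\Phi(A)^2}\ \ge\ \delta\ \equiv\ \frac{(1-\rho^2)^{2n}}{\Phi(A)^2}\,.
$$
Every eigenvalue $\eta$ of $H$ therefore has $1-\eta^2\ge\delta$, and so $1-\eta\ge\delta/2$. It follows that
$$\|(I-SA)v\|_2^2\ \ge\ \tfrac\delta2\,v^\intercal Gv\ \ge\ \tfrac\delta2\,\|Av\|_2^2$$
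for all $v$. This is the first claim for $D=S$.

Both $\det(I-AD)$ and $\det(I-AD)B(D)$ are affine in each $d_i$, and the former is positive on $\mathcal D_n$. Hence every $B(D)$ is a convex combination of the matrices $B(S)$, and the first claim holds in general. The second follows from \eqref{eq:main}.
\end{proof}

\begin{remark}\upshape
This bounds the optimized handicap of \cite{ENV26}. The handicap of a matrix $M$ is the least $\kappa\ge0$ such that, for every $x$, the negative products $x_i(Mx)_i$ sum in modulus to at most $1+4\kappa$ times the positive ones. The LCP associated with \eqref{AVE} has $M=(I-A)(I+A)^{-1}$. For $x=(I+A)v$ the products are $v_i^2-(Av)_i^2$.

Choose $D\in\mathcal D_n$ such that $r=v-DAv$ has $|r_i|=\max\{0,|v_i|-|Av|_i\}$. The positive products then sum to at least $\|r\|_2^2$, and the negative ones in modulus to at most $\|Av\|_2^2=\|B(D)r\|_2^2$. So $M$ is diagonally similar to a matrix with $1+4\kappa\le9q^{2n}$.
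\end{remark}

\section{Signed Gaussian elimination}\label{sec:sge}

The solver of \cite{Rad16,RR20} reads one sign of $z$ off the largest entry of $b$ and eliminates the corresponding variable. We keep the elimination, but we rescale before each step and read the sign off a rough approximate solution. Using an approximation to fix one variable exactly is an idea familiar from Tardos's work \cite{Tar86}.

We first show that a good scaling can be computed. The method is a coordinate descent of the kind used for matrix balancing.

\begin{lemma}\label{lem:find}
Each of the following tasks takes $n^{O(1)}$ operations.
\begin{enumerate}
\item Detect a cycle mean greater than $6$, or find $T$ such that all entries of $A_T$ are at most $6$ in modulus.
\item Given $A$ with all $|a_{ij}|\le6$, find $T$ with $\Phi(A_T)\le2\Phi_*(A)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Run the Bellman--Ford algorithm with multiplicative edge weights $|a_{ij}|/6$. If no cycle has weight greater than one, let $t_i$ be the largest weight of a walk starting at $i$, the empty walk included. Then $|a_{ij}|t_j/t_i\le6$, and we take $T=\diag(t)$.

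(2) Put $\eta=1/(80n^4)$ and start from $T=I$. Multiply or divide one entry of $T$ by $1+\eta$ as long as some such move divides $\Phi(A_T)$ by at least $1+\eta^2$. By Hadamard's inequality $\log\Phi(A)\le n\log(1+36n)\le4n^2$. As $\Phi\ge1$, there are $O(n^2/\eta^2)$ moves.

Let $C$ be the final matrix, and let $f(\theta)=\log\Phi(C(\theta))$, where $C(\theta)$ has the entries $c_{ij}e^{\theta_j-\theta_i}$. We must show that $f(0)\le\inf f+\log2$. We have
$$
f(\theta)\ =\ \log\sum_{|J|=|L|}(\det C[J,L])^2\exp\Bigl(2\sum_{j\in L}\theta_j-2\sum_{i\in J}\theta_i\Bigr)\,.
$$
So $f$ is convex, and $\partial_i^2f\le4$ because it is the variance of a random variable with values in $[-2,2]$. With $h=\log(1+\eta)\in[\eta/2,\eta]$, the stopping rule gives
$$-\eta^2\ \le\ f(\pm he_i)-f(0)\ \le\ \pm h\,\partial_if(0)+2h^2\,.$$
Hence $|\partial_if(0)|\le4\eta$ for all $i$.

It remains to see that $f$ is nearly minimized close to $0$. Note that $|c_{ij}|\le\Phi(C)^{1/2}\le e^{2n^2}$. Take any $\theta$ and suppose that two consecutive values among its sorted entries differ by more than $5n^2$. Lower all entries above this gap by the same amount, so that the gap becomes $5n^2$. One off-diagonal block of $C(\theta)$ then has entries of modulus at most $e^{-3n^2}$, both before and after the change. The opposite block is multiplied by a factor $\tau\in(0,1)$, and the diagonal blocks stay the same.

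If the small block were zero, $\Phi$ could not increase. Indeed, the change would then be a diagonal similarity, which multiplies each nonzero minor by an integer power of $\tau$. That power is nonnegative, since the minor is a polynomial in $\tau$.

Now $\sigma\mapsto\log(1+\sigma^2)$ is $1$-Lipschitz, so deleting the small block changes $\log\Phi$ by at most $n^2e^{-3n^2}$. Shortening all large gaps thus raises $f$ by at most $2n^3e^{-3n^2}\le1/4$. Adding a constant to all entries of $\theta$ does not affect $f$. We therefore obtain $\theta'$ with $\|\theta'\|_\infty\le5n^3$ and $f(\theta')\le f(\theta)+1/4$. By convexity,
$$f(0)\ \le\ f(\theta')+4\eta\cdot5n^4\ \le\ f(\theta)+1/2\,.\qedhere$$
\end{proof}

The approximate solution comes from a smoothing Newton method, a standard tool for complementarity problems (cf.~\cite{CM96}). For $\mu>0$ let
$$
h_\mu(x)\equiv\begin{cases}x^2/(2\mu)&\text{if }|x|\le\mu\,,\\ |x|-\mu/2&\text{otherwise}\,,\end{cases}
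$$
applied to vectors entry by entry. The derivative $h_\mu'$ is bounded by $1$ in modulus and is $1/\mu$-Lipschitz. Furthermore,
$$0\le h_\mu(x)\le\frac{x^2}{2\mu}\,,\qquad \bigl|h_\mu(x)-|x|\bigr|\le\frac\mu2\,,\qquad |h_\mu(x)-h_\nu(x)|\le\frac{|\mu-\nu|}2\,.$$
For an integer $\beta\ge1$ and $b\ne0$ we use the following procedure.

\begin{lstlisting}[caption=Sign pick]
pick(A,b,beta):
  b = b/max|b_i|;  y = 0;  mu = beta;
  while mu > 1/(8*beta^2):
    step = mu/(8*beta^2);
    repeat 4*beta^2 times:
      z = b + A*y;  D = diag(h_mu'(z));
      y = y - solve(I - D*A, y - h_mu(z));
      mu = mu - step;
  z = b + A*y;  i = argmax |z_i|;
  return i, sign(z_i)
\end{lstlisting}

Each pass of the outer loop halves $\mu$, so there are $O(\beta^2\log(2\beta))$ Newton steps.

\begin{lemma}\label{lem:pick}
Let $\rs(A)<1$ and $\|B(D)\|_\infty\le\beta$ for all $D\in\mathcal D_n$. Let $z^*$ solve \eqref{AVE} with $b\neq0$. Then \texttt{pick} returns an index $i$ with $z_i^*\ne0$, together with the sign of $z^*_i$.
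\end{lemma}
\begin{proof}
All norms in this proof are maximum norms. By homogeneity we may assume $\|b\|=1$. Note that $\|A\|=\|B(0)\|\le\beta$. We claim that the residual $r_\mu(y)\equiv y-h_\mu(b+Ay)$ satisfies
\begin{align}\label{eq:inv}
\|r_\mu(y)\|\ \le\ \mu/(2\beta^2)
\end{align}
before and after each pass of the inner loop. This is true for $y=0$ and $\mu=\beta$.

A Newton step changes $z=b+Ay$ by $-B(D)r_\mu(y)$, which has norm at most $\mu/(2\beta)$. The new residual is, up to sign, the Taylor remainder of $h_\mu$. Its norm is at most $(\mu/(2\beta))^2/(2\mu)=\mu/(8\beta^2)$. Next $\mu$ is lowered by at most $\mu/(4\beta^2)$, which adds at most $\mu/(8\beta^2)$ to the residual. The new parameter is at least $3\mu/4$. So \eqref{eq:inv} is restored, with $\mu/(8\beta^2)$ to spare.

By \eqref{eq:inv} we have $y=|z|+u$ with $\|u\|\le\mu$. Writing $|z|-|z^*|=D(z-z^*)$ with $D\in\mathcal D_n$, we find
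\begin{align}\label{eq:err}
z-z^*=B(D)u\,,\qquad\text{hence}\qquad\|z-z^*\|\le\beta\mu\,.
\end{align}
On the other hand, $1=\|b\|\le2\beta\|z^*\|$. At termination $\mu\le1/(8\beta^2)$, so $\|z-z^*\|\le\|z^*\|/4$. The largest entry of $z$ then has modulus at least $3\|z^*\|/4$, which exceeds its error.
\end{proof}

Given an index $i$ and a sign $s$, put $J=[n]\setminus\{i\}$. If $|z_i|=sz_i$, then row $i$ of \eqref{AVE} can be solved for $z_i$. The other rows become the AVE with data
\begin{align}\label{eq:elim}
\bar A=A[J]+\frac{s}{1-sa_{ii}}\,A[J,i]\,A[i,J]\,,\qquad\bar b=b_J+\frac{s\,b_i}{1-sa_{ii}}\,A[J,i]\,.
\end{align}
This step preserves our hypothesis, for either choice of $s$. To see this, let $\rs(A)\le\rho<1$, so that $|a_{ii}|<1$. If $D$ extends a diagonal matrix $\bar D$ by the entry $d_i=s$, then the Schur complement formula gives
$$\det(I-\bar A\bar D)\ =\ \det(I-AD)/(1-sa_{ii})\,.$$
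The right side is positive for $\|\bar D\|_2<1/\rho$. By \eqref{eq:mu} we get $\rs(\bar A)\le\rho$.

\begin{lstlisting}[caption=Signed Gaussian elimination with rescaling]
sge(A,b,beta):
  while variables remain and b != 0:
    find T with Phi(A_T) <= 2*Phi_*(A);
    i,s = pick(A_T, solve(T,b), beta);
    eliminate z_i with sign s from (A,b);
  set remaining variables to 0, substitute back;
  return z
\end{lstlisting}

\begin{theorem}\label{thm:sge}
Let $0<\rho<1$, $\rs(A)\le\rho$ and $q=(1+\rho)/(1-\rho)$. A deterministic algorithm, which need not know $\rho$, solves \eqref{AVE} exactly in
$$
n^{O(1)}\min\{q^{2n},4^n\}\ \le\ n^{O(1)}e^{5n\rho}
$$
operations. For rational data, all numbers that occur have length polynomial in the length of the input.
\end{theorem}
\begin{proof}
All matrices produced by \eqref{eq:elim} have sign-real spectral radius at most $\rho$. By Theorem \ref{thm:known}(2), the two parts of Lemma \ref{lem:find} therefore supply the required scaling in every round. By Theorem \ref{thm:cond}, the scaled matrix satisfies $\|B(D)\|_\infty\le3nq^n$. If $\beta\ge3nq^n$, Lemma \ref{lem:pick} shows that all signs are picked correctly, and \texttt{sge} returns the solution.

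We run \texttt{sge} for $\beta=2,4,\dots,2^n$ and stop as soon as the output satisfies \eqref{AVE}. A run is well defined even if $\beta$ is too small, and it costs $n^{O(1)}\beta^2$ operations. If no run succeeds, then $2^n<3nq^n$, and we try all $2^n$ signatures. This gives the first bound. The second follows from $\log q\le2.2\,\rho$ for $\rho\le1/2$, and from $4\le e^{5\rho}$ for $\rho>1/2$.

Now let the data be rational. The reduced systems are Schur complements of the unscaled input and have polynomial length. An entry of a scaling is a product of at most $n$ weights $|a_{ij}|/6$ and a polynomially bounded power of $1+\eta$. So only the Newton iterates need attention.

Under the hypothesis of Lemma \ref{lem:pick} we have $\|z^*\|_\infty\le1+\beta$. With \eqref{eq:err} this gives $\|y\|_\infty\le4\beta^2$, so we may abandon any run that violates this bound. After each Newton step we round $y$ to multiples of $1/(256\beta^5)$, using $O(\log\beta)$ bisection steps per entry. Since $\mu\ge1/(16\beta^2)$ throughout, rounding changes the residual by at most $\mu/(8\beta^2)$. This is the amount we had to spare in \eqref{eq:inv}.
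\end{proof}

For $\rho=O(\log n/n)$ the algorithm is thus strongly polynomial, and for $\rho=o(1)$ it takes $2^{o(n)}$ operations. Already for $\rho\le1/12$ we have $q^2<1.4$, which improves on the general bounds quoted in the introduction.

\section{Testing unique solvability}\label{sec:test}

Theorem \ref{thm:known}(1) tests unique solvability with $2^n$ determinants, and computing $\rs(A)$ is NP-hard \cite{Rum97}. The scaling theorem yields a test whose cost again depends on $n\rs(A)$.

\begin{theorem}\label{thm:test}
Let $2\le k\le n$ be an integer. There is a test with $n^{O(k\log k)}$ operations that accepts $A\in\Mn$ if $\rs(A)<k/n$ and rejects it if $\rs(A)\ge1$. A randomized version needs $2^{O(k\log^2k)}n^{O(1)}$ operations. It always accepts in the first case, and it rejects with probability at least $1/2$ in the second.
\end{theorem}

The proof uses a local-to-global principle. For a matrix that obeys the conclusion of Theorem \ref{thm:scaling}, a large sign-real spectral radius is visible on many small principal submatrices.

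\begin{lemma}\label{lem:local}
There is an absolute constant $c$ with the following property. Let $2\le k\le n/2$ and $N=\lceil ck\log k\rceil$. Suppose that all $|a_{ij}|\le6$, that $\rs(A)\ge n/k$, and that
$$
\Phi_*\bigl(\tfrac jnA\bigr)\ \le\ 2e^{2j}\qquad\text{for all }j\in[n]\,.
$$
Then there are $S\in\mathcal S_n$ and $1\le j\le\min\{N,n\}$ such that $\det(I-(SA)[J])<0$ for a fraction at least $\frac12e^{-2k}(7N)^{-N}$ of the sets $J$ of size $j$.
\end{lemma}
\begin{proof}
Choose $S$ and $0<\tau\le k/n$ such that, with $X=-SA$, the polynomial
$$g(\zeta)\ \equiv\ \det(I+\zeta X)\ =\ \sum_{m=0}^nc_m\zeta^m$$
vanishes at $\tau$. Order the eigenvalues $\lambda_j$ of $X$ by decreasing modulus. Weyl's inequality \cite[Thm.~3.3.13]{HJ91} gives $\prod_i(1+t^2|\lambda_i|^2)\le\Phi(tX_T)=\Phi(tA_T)$ for every scaling $T$ and every $t>0$. Taking $t=j/n$ we get $(1+t^2|\lambda_j|^2)^j\le2e^{2j}$, whence
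$$|\lambda_j|\ \le\ 4n/j\,.$$

We use this to bound $c_m$ for $m\ge1$. Put $\ell=1+\log m$ and $x=m/(22\ell)$, and let $|\zeta|=x/n$. For complex $u$ we have $\log|1+u|\le\operatorname{Re}u+\min\{2|u|,|u|^2/2\}$. Since $|\operatorname{tr}X|\le6n$, it follows that
$$
\log|g(\zeta)|\ \le\ 6x+\sum_{j\le m}\frac{8x}j+\sum_{j>m}\frac{8x^2}{j^2}\ \le\ 22\,x\ell\ =\ m\,.
$$
Cauchy's estimate now gives
$$|c_m|\ \le\ (60\,\ell\,n/m)^m\ \le\ \binom nm\bigl(60(1+\log m)\bigr)^m\,.$$

Let $\gamma_j$ be the average of $\det(I+X[J])$ over all sets $J$ of size $j$. Then $\gamma_0=1$. Expanding in principal minors, we obtain for $j\ge1$
$$
\gamma_j=\sum_{m\le j}\binom jm\binom nm^{-1}c_m\,,\qquad\text{hence}\qquad|\gamma_j|\le\bigl(61(1+\log j)\bigr)^j\,.
$$
The determinant is affine in each row, so $g(\tau)=\sum_j\binom nj\tau^j(1-\tau)^{n-j}\gamma_j$. With $u=\tau/(1-\tau)\le2k/n$, the equation $g(\tau)=0$ becomes
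$$
\sum_{j=1}^n\binom nju^j\gamma_j\ =\ -1\,.
$$
As $\binom nju^j\le(2ek/j)^j$, the $j$-th term has modulus at most $(332\,k(1+\log j)/j)^j$. If $c$ is large enough, this is at most $3^{-j}$ for all $j>N$. The terms with $j\le N$ then sum to at most $-1/2$.

Since $\sum_j\binom nju^j\le e^{2k}$, some $j\le N$ has $\gamma_j\le-\frac12e^{-2k}$. By Hadamard's inequality, each determinant in this average has modulus at most $(7N)^N$. The claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:test}]
If $k>n/2$, check all signatures. Otherwise replace $A$ by $(n/k)A$, so that we must accept if $\rs(A)<1$ and reject if $\rs(A)\ge n/k$. Proceed as follows.
\begin{enumerate}
\item Apply Lemma \ref{lem:find}(1). Reject if a cycle mean exceeds $6$; otherwise rescale so that all $|a_{ij}|\le6$.
\item For each $t=j/n$, $j\in[n]$, apply Lemma \ref{lem:find}(2) to $tA$. Reject if the resulting scaling has $\Phi(tA_T)>2(1+t)^{2n}$.
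\item Reject if $\det(I-SA[J])<0$ for some nonempty $J$ with $|J|\le N$ and some $S\in\mathcal S_{|J|}$. Otherwise accept.
\end{enumerate}
If $\rs(A)<1$, the three steps are passed by Theorem \ref{thm:known}(2), Theorem \ref{thm:scaling} and Lemma \ref{lem:basic}(1), respectively. If $\rs(A)\ge n/k$ and the first two steps are passed, then Lemma \ref{lem:local} applies and the third step rejects. That step involves $n^{O(N)}$ determinants.

In the randomized version we sample instead. We draw the size $j\le\min\{N,n\}$, a set $J$ of that size and a signature, each uniformly. By Lemma \ref{lem:local}, one sample leads to rejection with probability at least $\frac1{2N}e^{-2k}(14N)^{-N}$. So $2^{O(N\log N)}$ samples suffice.
\end{proof}

Applying the test to multiples $2^jA$ locates $\rs(A)$ within a factor $2n/k$. Only $O(\log n)$ values of $j$ have to be tried, because the Perron root of $|A|$ determines $\rs(A)$ within a factor $O(n)$. For $k$ of order $\log n/(\log\log n)^2$, this is a randomized polynomial time approximation with ratio $o(n)$.

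\section{Sharpness and comparison}\label{sec:sharp}

All examples in this section are built from the skew-symmetric matrix $K_m$ of order $m$ with entries $\sign(j-i)$. It is also Rump's extremal example for the Perron root bound \cite[Lem.~5.6]{Rum97}.

For diagonal $D$, the function $x\mapsto\det(I-D(K_m+x\one\one^\intercal))$ is affine. For $x=\pm1$ the matrix is triangular, with determinant $\prod_\ell(1\mp d_\ell)$. Therefore
\begin{align}\label{eq:K}
\det(I-DK_m)\ =\ \tfrac12\prod_\ell(1+d_\ell)+\tfrac12\prod_\ell(1-d_\ell)\,,
\end{align}
and, if $\|D\|_2<1$,
\begin{align}\label{eq:tanh}
\delta(D)\ \equiv\ \one^\intercal(I-DK_m)^{-1}D\one\ =\ \tanh\Bigl(\sum_\ell\artanh d_\ell\Bigr)\,.
\end{align}
By \eqref{eq:mu} and \eqref{eq:K} we have $\rs(K_m)=1$ for $m\ge2$, while the spectral radius of $K_m$ is $\cot(\pi/2m)\ge m/2$.

\begin{proposition}
Let $n\ge2$, $0<\rho<1$ and $A=\rho K_n$. Then $\Phi_*(A)\ge\frac14(1+\rho)^{2n}$. If $n$ is even, then for every scaling $T$ there is $D\in\mathcal D_n$ with $\|T^{-1}B(D)T\|_2\ge\rho\,q^{n/2-1}$.
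\end{proposition}
\begin{proof}
Since $A$ is normal, Weyl's inequality gives $\Phi_*(A)=\Phi(A)$. Moreover, $\Phi(A)=\det(I-A^2)=\det(I-A)^2$, and \eqref{eq:K} yields the first claim.

Let $n=2m+2$. Let $D$ have the diagonal $(0,-1,\dots,-1,0,1,\dots,1)$, with $m$ entries of each sign. Put $z=B(D)e_1$ and $y=Dz+e_1$, so that $z=Ay$. The numbers $u_i=\rho\sum_{j\ge i}y_j-\rho\sum_{j<i}y_j$ satisfy
$$z_i=\tfrac12(u_i+u_{i+1})\,,\qquad u_{i+1}=u_i-2\rho y_i\,,\qquad u_{n+1}=-u_1\,.$$
For $i\ge2$ this gives $u_{i+1}=u_i(1-\rho d_i)/(1+\rho d_i)$, and so $u_{n+1}=u_2$. Together with $u_2=u_1-2\rho$ we get $u_2=-\rho$ and $z_{m+2}=-\rho q^m$.

Since $B(-D)=-B(D)^\intercal$, entry $(m+2,1)$ of $B(D)$ and entry $(1,m+2)$ of $B(-D)$ both have modulus $\rho q^m$. No scaling reduces both.
\end{proof}

So \eqref{eq:main} is sharp up to a factor $4$, and the exponent in Theorem \ref{thm:cond} is sharp up to a factor $2$. The two remaining results use the following lifting.

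\begin{lemma}\label{lem:lift}
For $A$ of order $p$ and $m\ge2$, let $\widehat A\equiv A\otimes\one\one^\intercal+I_p\otimes K_m$, a matrix of order $pm$. If $\rs(A)\le1$, then $\rs(\widehat A)\le1$. If $\rs(A)>1$, then $\rs(\widehat A)\ge m/\artanh(1/\rs(A))$.
\end{lemma}
\begin{proof}
Let $\widehat D$ be diagonal, with blocks $D_1,\dots,D_p$ of order $m$ and $\|\widehat D\|_2<1$. The matrix determinant lemma gives
$$
\det(I-\widehat D\widehat A)\ =\ \det\bigl(I-\diag(\delta(D_1),\dots,\delta(D_p))\,A\bigr)\prod_{i=1}^p\det(I-D_iK_m)\,.
$$
The last product is positive by \eqref{eq:K}, and $|\delta(D_i)|<1$ by \eqref{eq:tanh}. With \eqref{eq:mu} this proves the first claim.

For the second, take $D$ with $\|D\|_2=1/\rs(A)$ and $\det(I-DA)=0$. Put $D_i=\tanh(\frac1m\artanh d_i)I$. Then $I-\widehat D\widehat A$ is singular, and $\|\widehat D\|_2\le\frac1m\artanh\|D\|_2$.
\end{proof}

We first compare our solver with the full step Newton method, which passes from a signature $S$ to the signature of $(I-AS)^{-1}b$. This method is invariant under scaling, and it does not share the range of Theorem \ref{thm:sge}.

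\begin{proposition}
For every $n=3m$ with $m\ge2$, there is an AVE of order $n$ with sign-real spectral radius at most $3/n$ on which the full step Newton method cycles from some starting signature.
\end{proposition}
\begin{proof}
Let $A$ be $5/8$ times a cyclic permutation matrix of order $3$, and let $b=\one$. The method cycles on this example from every signature that contains both signs \cite[Sec.~7]{GBRS15}. Put $\delta=\delta(\frac1mI_m)\ge\tanh1>5/8$, so that $\rs(A/\delta)\le1$. By Lemma \ref{lem:lift}, the matrix $C=\frac1m\widehat{A/\delta}$ has $\rs(C)\le1/m$.

For $s=\pm1$ let $v(s)=(I-\frac smK_m)^{-1}\one$. Subtracting consecutive rows shows that its entries form a geometric sequence with positive ratio. By \eqref{eq:tanh} they sum to $m\delta$, so $v(s)>0$. Direct substitution now shows that the solution of $(I-C(S\otimes I_m))z=b\otimes\one$ has the blocks $x_iv(s_i)$, where $x=(I-AS)^{-1}b$. Thus the iteration for $C$ copies the signatures of the iteration for $A$.
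\end{proof}

Finally we turn to the exponent in Theorem \ref{thm:test}. The \textit{exponential time hypothesis} (ETH) states that 3-SAT in $v$ variables cannot be decided in time $2^{o(v)}$. By the sparsification lemma \cite{IPZ01} and the standard linear-size reductions, it implies the same for the maximum cut problem on graphs with $v$ vertices.

The embedding of that problem used below goes back to Poljak and Rohn \cite{PR93}; see also \cite[Thm.~2.8]{Rum97}. Fu \cite{Fu97} proved inapproximability for the more general real structured singular value, in which parameters may be repeated.

\begin{theorem}\label{thm:eth}
Fix a rational number $0<\alpha<1$ and let $k=\lceil n^\alpha\rceil$. Under the ETH, no algorithm distinguishes $\rs(A)<k/n$ from $\rs(A)\ge1$ in time $2^{o(k/\log k)}$, even for matrices whose entries have $O(\log n)$ bits.
\end{theorem}
\begin{proof}
Consider a graph with $v$ vertices, Laplacian $L$ and maximum cut size $\chi$, together with an integer $2\le c\le v^2$. We want to decide whether $\chi\ge c$. Put
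$$
A\ \equiv\ \begin{bmatrix}0&L/(4(c-1))\\ \one\one^\intercal&0\end{bmatrix}.
$$
For $D=\diag(x,y)$ we have $\det(I-DA)=1-x^\intercal Ly/(4(c-1))$. As $L$ is positive semidefinite, the maximum of $x^\intercal Ly$ over $[-1,1]^{2v}$ is $4\chi$. So \eqref{eq:mu} gives $\rs(A)^2=\chi/(c-1)$.

Lift $A$ to order $n=2vm$, with the least $m\ge2$ for which $k\ge4v\log(2v)$. Then $n=v^{O(1)}$ and $k=O(v\log v)$. Put $C=\frac k{2n}\widehat A$. If $\chi<c$, Lemma \ref{lem:lift} gives $\rs(C)<k/n$. If $\chi\ge c$, then $\artanh(1/\rs(A))\le\frac12\log(4c)\le\log(2v)$, and therefore
$$
\rs(C)\ \ge\ \frac k{2n}\cdot\frac m{\log(2v)}\ =\ \frac k{4v\log(2v)}\ \ge\ 1\,.
$$
An algorithm as in the statement would thus decide whether $\chi\ge c$ in time $2^{o(v)}$.
\end{proof}

For $k=\lceil n^\alpha\rceil$, the deterministic test of Theorem \ref{thm:test} takes $2^{O(k\log^2k)}$ operations, so the upper and lower bounds agree up to logarithmic factors in the exponent. Whether the exponent $n\rs(A)$ is also needed for \textit{solving} the AVE is a question we leave open.

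\end{document}
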